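# Ensemble Method for Low-Depth Logistic Regression: Trading Samples for Depth Under a Well-Specified Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The cost of training logistic regression under homomorphic encryption (HE) is governed by circuit depth, and general-purpose optimizers have depth polynomial in the parameters of the problem. We show that the exponent can be made arbitrarily small, with polynomially many samples and gates, when the labels follow the logistic model. Suppose that the samples are i.i.d., the features have an arbitrary unknown distribution on the unit ball, the true parameter has norm at most $K$, and the Fisher information is at least $1/K$. For every integer $1\le k\le\log K$ and $n\ge K^{Ck}$ samples, with $C$ an absolute constant, we compute the maximum likelihood estimator to accuracy $\varepsilon$, with high probability, in depth $K^{C/k}\log^CK+\log^C(n/\varepsilon)$ and size $nK^{Ck}\log^C(n/\varepsilon)$. In particular, quasi-polynomially many samples give polylogarithmic depth. Class probabilities can be learned with a similar trade-off without any condition on the Fisher information. The polylogarithmic bound cannot extend to misspecified models unless every language in P has circuits of polylogarithmic depth and quasi-polynomial size.

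**INDEX TERMS** Circuit depth, ensemble, homomorphic encryption, logistic regression, matrix multiplicative weights.

## I. INTRODUCTION

Logistic regression is a standard test case for machine learning on encrypted data. A leveled HE scheme evaluates many operations in parallel, but each additional layer of multiplications enlarges its keys and ciphertexts. Training is expensive mainly because its iterations must be performed one after another.

Cheon, Kim, Kim and Song [7] proposed to shorten this chain by using the statistical nature of the data. They split $n$ samples into $B$ parts of size $m$, run gradient descent (GD) on each part, and average the results. Their iteration bound is $O(\log m)$ in place of $O(\log n)$. The statistical justification requires $B=o(\sqrt n)$, so the saving is a constant factor. The dependence on the conditioning of the problem is unchanged.

This leaves open how much depth a statistical model can save. We show that, given enough data, it can remove the polynomial dependence on the conditioning altogether.

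### A. OUR CONTRIBUTION

We assume i.i.d. samples from a logistic model with $x\in\mathbb R^d$, $\|x\|\le1$ and $\|\beta^*\|\le K$. The distribution of $x$ is otherwise arbitrary. For every integer $1\le k\le\log K$, we prove the following.

- With $(dK)^{Ck}$ samples and gates, the class probabilities can be learned to mean absolute error $1/K$ in depth $K^{C/k}\log^C(dK)$ (Theorem 2).
- If the Fisher information is at least $1/K$ and $n\ge K^{Ck}$, the maximum likelihood estimator (MLE) itself can be computed to accuracy $\varepsilon$ in depth $K^{C/k}\log^CK+\log^C(n/\varepsilon)$, with $nK^{Ck}\log^C(n/\varepsilon)$ gates (Theorem 3).

Both statements hold with probability at least $1-e^{-K}$. Taking $k$ constant gives an arbitrarily small power of $K$ with polynomial resources. Taking $k=\lfloor\log K\rfloor$ gives polylogarithmic depth with quasi-polynomial resources. The first statement also lets us learn large-margin halfspaces with polynomial work, in depth an arbitrarily small power of the inverse margin and inverse error, by a hypothesis that need not be a halfspace (Corollary 1). Proposition 1 explains why the model assumption is needed.

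The method builds a nonlinear score $H(x)$ as an ensemble of clipped rational functions. After exponential reweighting by $H$, the labels again follow a logistic model, with log-odds $s=x^T\beta^*-H(x)$. The label may be only weakly correlated with $s$, because $|s|$ can spread over many scales. However, among $k$ consecutive powers of $s$, one concentrates the data enough to give a correlation of $K^{-O(1/k)}$.

We know neither that power nor $\beta^*$. We therefore make each update correct for all polynomials of degree $2k$ at once. This is a spectral condition, and the number of steps needed to enforce it is only logarithmic in the number of monomials.

The results are asymptotic and the constants are large. We claim no practical speedup.

### B. RELATED WORKS

Encrypted training commonly uses GD or its accelerated variant [7], [17], [21]. Acceleration with a ball oracle [6] solves logistic regression with about $K^{2/3}$ successive linear systems, up to logarithms. For halfspaces with margin $\xi$, Long and Servedio [19] obtained parallel time about $1/\xi$, and later bounds are still a fixed power of $1/\xi$ (see [16]). These optimization methods need no logistic model and use far fewer samples than ours. The lower bounds for parallel boosting [15], [19] and parallel convex optimization [20] concern oracle models, which do not cover our algorithm.

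Non-iterative estimators are classical for repeated design points [3] and for Gaussian features [5]. Approximating the sigmoid by a polynomial makes the class of predictors linear for any design, at a cost exponential in $K$ [23]. We know of no earlier method for arbitrary designs that reaches every positive exponent of $K$ with polynomial resources.

Several ingredients are borrowed. Exponential reweighting comes from AdaBoost [10], and its interpretation through log-odds from [11]. The condition imposed on each update is a spectral, relative-error form of calibrated multiaccuracy [12], [13]. We enforce it by combining matrix multiplicative weights [1] with the pointwise rule of defensive forecasting [24]. That rational functions of low degree can resolve many scales goes back to Newman [22], and was used for learning in [18]. Our contribution is the moment potential that turns these tools into a depth bound.

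### C. ROAD MAP

Section II fixes the model and the tools. Section III presents the algorithm and proves its convergence in the presence of errors. Section IV implements it as a circuit, states the main results, and treats misspecified models. Section V lists open questions.

## II. BACKGROUNDS

Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_\Sigma^2=\bar v^T\Sigma v$. The letter $C$ denotes absolute constants, which may change between occurrences. Throughout, $K$ exceeds a sufficiently large absolute constant, and $k$ is an integer with $1\le k\le\log K$.

### A. LOGISTIC REGRESSION FOR BINARY CLASSIFICATION

Let $S(z)=1/(1+e^{-z})$ and $\phi(z)=\log(1+e^{-z})$. Given i.i.d. copies $(x_i,y_i)$ of $(x,y)\in\mathbb R^d\times\{\pm1\}$, the MLE $\widehat\beta$ minimizes

$$f_n(\beta)=\frac1n\sum_{i=1}^n\phi(y_ix_i^T\beta).$$

Write $t=x^T\beta^*$. We use three conditions.

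1) $\Pr(y=1\mid x)=S(t)$.
2) $\|x\|\le1$ almost surely, and $\|\beta^*\|\le K$.
3) $\mathbb E[S'(t)xx^T]\succeq I/K$.

Conditions 1) and 2) are in force unless stated otherwise. Condition 3) is needed only to recover the parameter, and by taking traces it implies $d\le K$. Since $|(\log S')'|\le1$, we have

$$e^{-|z-z'|}S'(z')\le S'(z)\le e^{|z-z'|}S'(z').\tag{1}$$

### B. HOMOMORPHIC ENCRYPTION AND CIRCUIT DEPTH

Our circuits are Boolean with fan-in two, and they read the leading bits of each feature. A leveled HE scheme such as [4] evaluates such a circuit on bitwise encrypted data, with a number of levels at most its depth.

We use the standard facts that iterated addition, multiplication and division of integers, and iterated products of integer matrices, have circuits of polynomial size and polylogarithmic depth in the input length [2], [8].

### C. MATRIX MULTIPLICATIVE WEIGHTS

**Lemma 1 (cf. [1]):** Let $G_1,\dots,G_N$ be symmetric $p\times p$ matrices of norm at most $2$, and let $0<\theta\le1/2$. Put $X_i=\theta\sum_{l<i}G_l$ and $W_i=e^{X_i}/\operatorname{tr}e^{X_i}$. Then

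$$\lambda_{\max}\Big(\frac1N\sum_iG_i\Big)\le\frac1N\sum_i\operatorname{tr}(W_iG_i)+4\theta+\frac{\log p}{\theta N}.$$

*Proof:* The Golden–Thompson inequality and the bound $e^z\le1+z+z^2$ on $[-1,1]$ give

$$\operatorname{tr}e^{X_{i+1}}\le\big(1+\theta\operatorname{tr}(W_iG_i)+4\theta^2\big)\operatorname{tr}e^{X_i}.$$

Multiply these inequalities and use $\lambda_{\max}(X)\le\log\operatorname{tr}e^X$. ∎

## III. ENSEMBLE APPROACH FOR LOW-DEPTH LOGISTIC REGRESSION

In this section, expectations are over a new sample $(x,y)$, and all computed objects are held fixed. The algorithm is allowed errors, subject to conditions (E1)–(E4) below. Section IV verifies these conditions.

### A. THE SPECTRAL ENSEMBLE

For a score function $H(x)$, define the weight, the active set and the weighted measure by

$$w=e^{-yH(x)/2},\qquad A=\{x:|H(x)|\le4\log K\},\qquad\nu(f)=\mathbb E[1_A\,w\,f].$$

On $A$ we have $K^{-2}\le w\le K^2$. Let $s=t-H(x)$ be the residual. Condition 1) gives

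$$\mathbb E[w\mid x]=\frac{\cosh(s/2)}{\cosh(t/2)},\qquad\mathbb E[wy\mid x]=\frac{\sinh(s/2)}{\cosh(t/2)}.$$

Hence every bounded function $f(x)$ satisfies

$$\nu(yf)=\nu\big(\tanh(s/2)f\big).\tag{2}$$

The residual is linear in $(x,H(x))$, so we include the score among the features:

$$\Phi(x)=(1,x,H(x))^{\otimes2k}\in\mathbb R^D,\qquad D=(d+2)^{2k}.$$

The parameters are

$$a=\tfrac12K^{-6/k},\quad\gamma=\frac a{20}\Big(\frac aK\Big)^{2/k},\quad\lambda=\Big(\frac a{2K}\Big)^{4k},\quad\Psi_0=(2k+1)\log\frac2\lambda .$$

Let $\delta$ be the largest power of two not exceeding $\gamma^2a^2/(1200k^2\Psi_0)$. Put $\theta=\delta/40$ and $T=\lceil16\Psi_0/(\delta\gamma^2)\rceil$. Let $N$ be the smallest power of two that is at least $\theta^{-2}\log(3D)$. Then

$$T,\ N,\ 1/\theta\le K^{C/k}\log^C(dK),\qquad D,\ 1/\lambda\le(dK)^{Ck}.\tag{3}$$

Each round starts by whitening the features. With $\Sigma=\nu(\Phi\Phi^T)+\lambda I$, we compute a real $D\times D$ matrix $U$ such that

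$$\tfrac12I\preceq U^T\Sigma U\preceq I,\tag{E1}$$

and we put $\psi=U^T\Phi$. The error of a predictor $g(x)\in[-1,1]$ is measured by the block-diagonal matrix

$$G(g)=\tfrac12\operatorname{diag}\Big(\nu\big((y-g)\psi\psi^T\big),\ -\nu\big((y-g)\psi\psi^T\big),\ \nu\big((g-y)g\,\psi\psi^T\big)\Big).$$

---

**Algorithm 1** Spectral Ensemble

**Input:** $K$, $k$, and disjoint parts of the dataset. Every estimate uses a new part.

**Output:** A score $H$ and its active set $A$.

Set $H=0$. Repeat the following round $T$ times, with $A,\nu,\Phi$ defined by the current $H$.

1. Estimate $\Sigma$ and compute $U$.
2. For $i=1,\dots,N$:
   - Let $W_i=\operatorname{diag}(W_i^+,W_i^-,W_i^0)$ be $\exp(\theta\sum_{l<i}\widehat G_l)$ divided by its trace.
   - Put $b_i(x)=\psi^T(W_i^+-W_i^-)\psi$ and $c_i(x)=\psi^TW_i^0\psi$.
   - Let $g_i^\circ$ be $b_i/(c_i+\theta K^{-2})$ clipped to $[-1,1]$, and let $g_i$ be its computed version.
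   - Compute a symmetric block-diagonal estimate $\widehat G_i$ of $G(g_i)$.
3. Put $h=\frac1N\sum_ig_i$ and replace $H$ by $H+\delta h1_A$.

---

We require that

$$|g_i|\le1,\qquad|g_i-g_i^\circ|\le\theta\ \text{ on }A,\qquad\|\widehat G_i-G(g_i)\|\le\theta.\tag{E2}$$

A point that leaves $A$ keeps its score and never returns.

### B. GUARANTEE OF ONE ROUND

We first show that $h$ imitates the label against all polynomial tests. Since $\nu(\psi\psi^T)\preceq I$, we have $\|G(g)\|\le1$ and $\|G(g_i)-G(g_i^\circ)\|\le2\theta$.

For both values of $y$,

$$(y-g_i^\circ)\big(b_i-(c_i+\theta K^{-2})g_i^\circ\big)\le0.$$

Indeed, the second factor vanishes when no clipping occurs. Otherwise it has the sign of $g_i^\circ=\pm1$, while the first factor is zero or has the opposite sign. Since $\nu(1)\le K^2$, it follows that

$$\operatorname{tr}\big(W_iG(g_i^\circ)\big)=\tfrac12\nu\big((y-g_i^\circ)(b_i-c_ig_i^\circ)\big)\le\theta .$$

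Thus $\operatorname{tr}(W_i\widehat G_i)\le4\theta$. Lemma 1 and (E2) now give $\frac1N\sum_iG(g_i)\preceq10\theta I$. The first two blocks are affine in $g$, and $(g-y)g$ is convex in $g$. Therefore

$$\big\|\nu\big((y-h)\psi\psi^T\big)\big\|\le\frac\delta2,\qquad\nu\big((h-y)h\,\psi\psi^T\big)\preceq\frac\delta2I.$$

Finally, $u^T\Phi=(U^{-1}u)^T\psi$, and $\|U^{-1}u\|^2\le2\|u\|_\Sigma^2$ by (E1). We have proved the following.

**Lemma 2:** Assume (E1) and (E2). For all $u,v\in\mathbb C^D$, the polynomials $p=u^T\Phi$ and $q=v^T\Phi$ satisfy

$$|\nu((y-h)p\bar q)|\le\delta\|u\|_\Sigma\|v\|_\Sigma,\qquad\nu(yh|q|^2)\ge\nu(h^2|q|^2)-\delta\|v\|_\Sigma^2 .$$

### C. THE ENSEMBLE WITH ERRORS AND ITS CONVERGENCE

We follow smoothed moments of the unknown residual. For $j\ge0$, put

$$\rho=\sqrt{s^2+a^2},\qquad M_j=\nu(\rho^{2j})+a^{2j},\qquad\Gamma_j=\nu(ys\rho^{2j}).$$

Thus $M_j$ is a moment of the measure $\bar\nu$ obtained by adding to $\nu$ a unit mass at $s=0$. On its support, $a\le\rho\le2K$. By (2),

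$$\Gamma_j=\bar\nu\big(s\tanh(s/2)\rho^{2j}\big)\ge0.$$

#### 1) Some moment is correlated with the label

Call a score *finished* if $M_k\le K^{-12}M_0$. Suppose that the current score is not finished.

By Cauchy–Schwarz, the ratios $r_j=M_{j+1}/M_j$ are nondecreasing. They lie in $[a^2,4K^2]$. Since $K^{-12}=(4a^2)^k$, we have $r_j>4a^2$ for all $j\ge k-1$. Hence $r_{2k}/r_k\le(K/a)^2$, and some $j\in\{k,\dots,2k-1\}$ satisfies

$$r_{j+1}/r_j\le(K/a)^{2/k}.$$

Under the probability measure $\rho^{2j}\bar\nu/M_j$, the variable $\rho^2$ has mean $r_j$ and second moment $r_jr_{j+1}$. By the Paley–Zygmund inequality, the event $\rho^2\ge r_j/2$ has probability at least $\frac14(a/K)^{2/k}$. On this event $s^2\ge r_j/4\ge a^2$, so

$$s\tanh(s/2)\ge\tfrac12\sqrt{r_j}\tanh(a/2)\ge a\sqrt{r_j}/5.$$

For this index $j$ we conclude that

$$\Gamma_j\ge\gamma\sqrt{M_jM_{j+1}}.\tag{4}$$

#### 2) The update inherits the correlation

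Let $\mathrm i$ be the imaginary unit. The polynomial $q=(s+\mathrm ia)^j$ has the coefficient vector

$$v=(\mathrm ia,\beta^*,-1)^{\otimes j}\otimes(1,0,0)^{\otimes(2k-j)}.$$

Its norm is at most $(2K)^j$, and $\lambda(2K)^{2j}\le a^{2j}$ for $j\le2k$. Hence $\|v\|_\Sigma^2\le M_j$. Likewise, for $j<2k$, the polynomial $p=sq$ has a coefficient vector $u$ with $\|u\|_\Sigma^2\le M_{j+1}$. Lemma 2 gives

$$\nu(hs\rho^{2j})\ge\Gamma_j-\delta\sqrt{M_jM_{j+1}}\qquad(0\le j<2k),\tag{5}$$

$$\nu(yh\rho^{2j})\ge\nu(h^2\rho^{2j})-\delta M_j\qquad(0\le j\le2k).\tag{6}$$

For the index in (4), the right side of (5) is at least $\frac\gamma2\sqrt{M_jM_{j+1}}$, because $\delta\le\gamma/2$. Cauchy–Schwarz then yields

$$\nu(h^2\rho^{2j})\ge\frac{\nu(hs\rho^{2j})^2}{M_{j+1}}\ge\frac{\gamma^2}4M_j.\tag{7}$$

#### 3) No moment grows appreciably

A superscript $+$ denotes a value after the update. Fix $0\le j\le2k$. On $A$, we have $w^+(\rho^+)^{2j}=w\rho^{2j}e^{\chi(\delta)}$, where

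$$\chi(z)=-\frac{zyh}2+j\log\frac{(s-zh)^2+a^2}{s^2+a^2}.$$

Direct differentiation gives $|\chi'|\le3k/a$ and $|\chi''|\le4k/a^2$. Since $\delta\le a/(6k)$, we have $e^\chi\le2$ on $[0,\delta]$. Taylor's theorem gives

$$e^{\chi(\delta)}\le1-\delta\Big(\frac{yh}2+\frac{2jhs}{\rho^2}\Big)+13\Big(\frac{k\delta}a\Big)^2.$$

We integrate this against $\rho^{2j}\nu$. The term containing $yh$ is bounded by (6). For $j\ge1$, inequality (5), together with $\Gamma_{j-1}\ge0$ and $M_{j-1}\le M_j/a^2$, gives $\nu(hs\rho^{2j-2})\ge-\delta M_j/a$. Putting $\zeta=18(k\delta/a)^2$, we obtain

$$\mathbb E\big[1_Aw^+(\rho^+)^{2j}\big]\le\nu(\rho^{2j})+\zeta M_j-\frac\delta2\nu(h^2\rho^{2j}).\tag{8}$$

Since $A^+\subseteq A$, every $j\le2k$ satisfies $M_j^+\le(1+\zeta)M_j$. If the score is not finished, (7) shows that some $j\le2k$ satisfies the stronger bound

$$M_j^+\le(1+\zeta-\delta\gamma^2/8)M_j.$$

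Our parameters also give

$$T\zeta\le\frac{576\,\Psi_0k^2\delta}{\gamma^2a^2}<\frac12 .$$

#### 4) The potential

Let $\Psi=\sum_{j=0}^{2k}\log(M_j/a^{2j})$. It is always nonnegative. Initially $M_0=2$ and $M_j\le2(2K)^{2j}$, so $\Psi\le\Psi_0$. If all $T$ rounds began with an unfinished score, the final potential would be at most

$$\Psi_0+(2k+1)T\zeta-T\delta\gamma^2/8\le\Psi_0+\tfrac12(2k+1)-2\Psi_0<0.$$

This is impossible, so some score is finished. Applying $M_j^+\le(1+\zeta)M_j$ to $M_0$ before that round, and to $M_k$ after it, shows that the final score satisfies

$$M_k\le2e^{T\zeta}K^{-12}\le4K^{-12}.$$

Since $w\ge K^{-2}$ on $A$, this gives $\Pr(x\in A,\ |s|>1)\le4K^{-10}$.

It remains to consider the inactive points. By (8) with $j=0$, the total weight $\mathbb Ew$ increases by at most $\zeta M_0\le4\zeta$ in each round. Its final value is therefore at most $3$. An inactive point with $y\ne\operatorname{sign}H(x)$ has $w>K^2$, so Markov's inequality bounds the probability of such points. We summarize the analysis.

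**Theorem 1:** Under conditions 1), 2), (E1) and (E2), the output of Algorithm 1 satisfies

$$\Pr\big(x\in A,\ |x^T\beta^*-H(x)|>1\big)\le K^{-8},$$

$$\Pr\big(x\notin A,\ y\ne\operatorname{sign}H(x)\big)\le3K^{-2}.$$

**Remark 1:** The algorithm never computes a moment $M_j$. Its number of rounds is small because the potential follows only $2k+1$ polynomials, while Lemma 2 protects all polynomials.

### D. FROM THE SCORE TO THE MAXIMUM LIKELIHOOD ESTIMATOR

On nearly all of $A$, the score determines the curvature $S'(t)$ within a factor $e$. We use it to construct a well-conditioned problem.

#### 1) Calibrating the probabilities

For $x\in A$, let $[z]_x$ be $z$ clipped to $[H(x)-1,H(x)+1]$, and put

$$S_x(z)=S([z]_x)+S'(H(x))\,(z-[z]_x).$$

By (1), all slopes of $S_x$ lie between $S'(H(x))/e$ and $eS'(H(x))$. Define

$$F(\beta)=\mathbb E\Big[1_A\Big(S_x(x^T\beta)-\frac{1+y}2\Big)x\Big]+K^{-8}\beta,$$

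$$\Omega=\mathbb E[1_AS'(H)xx^T]+K^{-8}I.$$

Then $F(\beta)-F(\beta^*)=J(\beta-\beta^*)$ for a symmetric matrix $J$, depending on $\beta$, with $\Omega/e\preceq J\preceq e\Omega$. Also $S_x(t)=S(t)$ when $|s|\le1$, and $|S_x(t)-S(t)|\le K$ throughout $A$. Theorem 1 therefore gives $\|F(\beta^*)\|\le2K^{-7}$.

Starting from zero, iterate $\beta^+=\beta-(3\widehat\Omega)^{-1}\widehat F(\beta)$, where

$$\Omega\preceq\widehat\Omega\preceq2\Omega,\qquad\|\widehat F(\beta)-F(\beta)\|\le K^{-7}.\tag{E3}$$

The eigenvalues of $(3\widehat\Omega)^{-1}J$ lie in $[1/17,1]$, and $\widehat\Omega\succeq K^{-8}I$. Hence

$$\|\beta^+-\beta^*\|_{\widehat\Omega}\le\tfrac{16}{17}\|\beta-\beta^*\|_{\widehat\Omega}+K^{-3}.$$

The initial distance is at most $K$, so all iterates have Euclidean norm at most $K^6$. After $O(\log K)$ steps we reach $\widetilde\beta$ with

$$\|\widetilde\beta-\beta^*\|_\Omega\le18K^{-3}.\tag{9}$$

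Define the predictor $\pi(x)=S([x^T\widetilde\beta]_x)$ on $A$, and $\pi(x)=1_{\{H(x)>0\}}$ elsewhere. If $x\in A$ and $|s|\le1$, then

$$|\pi(x)-S(t)|\le eS'(H)\,|x^T(\widetilde\beta-\beta^*)|.$$

If $x\notin A$, then $|\pi(x)-S(t)|=\Pr(y\ne\operatorname{sign}H\mid x)$. Theorem 1, (9) and Cauchy–Schwarz give

$$\mathbb E|\pi(x)-S(t)|\le18eK^{-3}+K^{-8}+3K^{-2}\le4K^{-2}.\tag{10}$$

#### 2) Recovering the estimator

Now assume condition 3). Since $S'(t)\le\Pr(y\ne\operatorname{sign}H\mid x)$, the inactive points carry at most $3K^{-2}$ of the Fisher information in any direction. Hence

$$\Omega\succeq e^{-1}\big(K^{-1}-3K^{-2}-K^{-8}\big)I\succeq I/(4K).$$

By (9), $\|\widetilde\beta-\beta^*\|\le36K^{-5/2}\le K^{-2}$.

Suppose that the full dataset satisfies

$$\|\nabla f_n(\beta^*)\|\le K^{-3},\qquad\nabla^2f_n(\beta^*)\succeq I/(2K).\tag{E4}$$

By (1), on the unit ball around $\beta^*$ the Hessian is within a factor $e$ of its value at $\beta^*$. At distance $r\le1$ from $\beta^*$ we thus have

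$$f_n(\beta)-f_n(\beta^*)\ge-K^{-3}r+r^2/(4eK).$$

The MLE therefore exists, is unique, and satisfies

$$\|\widehat\beta-\beta^*\|\le11K^{-2}.\tag{11}$$

Put $\Lambda=\nabla^2f_n(\widetilde\beta)$, so that $I/(2eK)\preceq\Lambda\preceq I/4$. Starting from $\widetilde\beta$, iterate

$$\beta^+=\beta-(8\Lambda)^{-1}\nabla f_n(\beta).\tag{12}$$

In the unit ball around $\beta^*$, every Hessian lies between $e^{-2}\Lambda$ and $e^2\Lambda$. A step taken there contracts $\|\beta-\widehat\beta\|_\Lambda$ by a factor of at most $59/60$. The initial distance is at most $6K^{-2}$. By induction, the iterates stay within Euclidean distance $O(K^{-3/2})$ of $\beta^*$, and so remain in that ball.

For $0<\varepsilon\le1/2$, it follows that $O(\log(K/\varepsilon))$ steps give Euclidean error at most $\varepsilon$. This remains true if each step has an additive error of norm at most $\varepsilon K^{-3}$.

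## IV. IMPLEMENTATION

### A. SAMPLES, PRECISION AND DEPTH

#### 1) Samples

Algorithm 1 and the calibration stage estimate $B=T(N+1)+O(\log K)$ vectors or matrices. We give each of them a separate part of $m$ samples.

Condition on the earlier parts, and suppose that the earlier error conditions hold. The next estimate is then an average of i.i.d. terms. Their dimensions and entries are at most $(dK)^{Ck}$, because on $A$

$$w\le K^2,\qquad\|\Phi\|\le K^{2k},\qquad\|U\|^2\le1/\lambda,$$

and the calibration iterates have norm at most $K^6$. By Hoeffding's inequality and a union bound, a suitable $m=(dK)^{Ck}$ achieves any prescribed accuracy $(dK)^{-O(k)}$ in all estimates, except with probability $e^{-K}/2$.

This accuracy suffices for the estimates in (E2) and (E3). For (E1), estimate $\Sigma$ within $\lambda/10$ by $\widehat\Sigma$, and approximate $U=(5\widehat\Sigma/4)^{-1/2}$. For $\widehat\Omega$, estimate $\Omega$ within $K^{-8}/10$ and multiply by $3/2$.

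Under condition 3), Hoeffding's inequality also gives (E4) for $n\ge K^C$, except with probability $e^{-K}/2$. This last argument uses condition 1) only through $\mathbb E\nabla f_n(\beta^*)=0$.

#### 2) Precision

The matrices that are inverted have condition number at most $(dK)^{Ck}$, and those that are exponentiated have norm at most $2\theta N$. Their inverses, inverse square roots and normalized exponentials are obtained to the required accuracy from binomial or Taylor series of degree $(dK)^{Ck}$. By Section II-B, each takes size $(dK)^{Ck}$ and depth $\log^C(dK)$.

The denominator in $g_i^\circ$ is at least $\theta K^{-2}$, so $O(k\log(dK))$ bits of precision give (E2). Since $\delta$ and $N$ are powers of two, $h$ and $H$ are computed exactly from the rounded functions $g_i$. The set $A$ is defined by this computed score, so its threshold test introduces no error. The remaining rounding errors, including truncation of the features, are absorbed in (E1)–(E3) and in the tolerance of (12). We evaluate $\pi$ within $K^{-2}$.

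#### 3) Depth

We maintain the scores of all $Bm$ samples in parallel. Each of the $B$ estimation steps then has depth $\log^C(dK)$. Evaluating $\pi$ at a new point repeats the $T$ score updates with the stored matrices. Each step of (12) has depth $\log^C(n/\varepsilon)$ and size $nK^C\log^C(n/\varepsilon)$.

Combining these bounds with (3), (10) and the analysis of (12) proves the main results.

**Theorem 2:** There are absolute constants $C,K_0$ such that the following holds for $K\ge K_0$ and every integer $1\le k\le\log K$. There is a circuit of size at most $(dK)^{Ck}$ and depth at most

$$K^{C/k}\log^C(dK)$$

that reads at most $(dK)^{Ck}$ i.i.d. samples. For every distribution satisfying conditions 1) and 2), with probability at least $1-e^{-K}$ it outputs a predictor $\pi$ with

$$\mathbb E\,|\pi(x)-S(x^T\beta^*)|\le1/K.$$

The predictor can be evaluated within the same size and depth bounds.

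**Theorem 3:** There are absolute constants $C,K_0$ such that the following holds for $K\ge K_0$, every integer $1\le k\le\log K$, $d\le K$, $n\ge K^{Ck}$ and $0<\varepsilon\le1/2$. There is a circuit of size at most $nK^{Ck}\log^C(n/\varepsilon)$ and depth at most

$$K^{C/k}\log^CK+\log^C(n/\varepsilon)$$

that reads $n$ i.i.d. samples. For every distribution satisfying conditions 1)–3), with probability at least $1-e^{-K}$ the MLE of these samples exists and the output is within Euclidean distance $\varepsilon$ of it.

**Remark 2:** For $k=\lfloor\log K\rfloor$, the factor $K^{C/k}$ is an absolute constant. The depth in Theorem 3 is then polylogarithmic in $n/\varepsilon$ as soon as $n\ge K^{C\log K}$.

### B. LARGE-MARGIN HALFSPACES

In this subsection we replace condition 1) by the assumption that $y\,x^Tu\ge\xi$ almost surely for a unit vector $u$. A label drawn from the logistic model with $\beta^*=Ku$ differs from $y$ with probability at most $e^{-\xi K}$.

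Fix $\alpha>0$ and an integer $k\ge C/\alpha$. We can choose

$$K=O_\alpha\big(\varepsilon^{-1}+\xi^{-1}\log(2d/(\xi\varepsilon))\big)$$

so that $K\ge\max(K_0,e^k,4/\varepsilon)$ and $(dK)^{Ck}e^{-\xi K}\le\varepsilon/10$. The training set then coincides with a logistic sample with probability at least $9/10$. When the guarantee of Theorem 2 holds, thresholding $\pi$ at $1/2$ has classification error at most $2(K^{-1}+e^{-\xi K})\le\varepsilon$.

**Corollary 1:** Fix $\alpha>0$. Halfspaces with margin $\xi$ on the unit ball of $\mathbb R^d$ can be learned to error $\varepsilon\le1/2$, under every distribution and with probability at least $2/3$, using $\operatorname{poly}(d,1/\xi,1/\varepsilon)$ samples and gates, in depth

$$(1/\xi+1/\varepsilon)^\alpha\operatorname{polylog}\big(2d/(\xi\varepsilon)\big).$$

The degree of the polynomial depends on $\alpha$, and the hypothesis need not be a halfspace.

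### C. THE ROLE OF THE MODEL ASSUMPTION

We finally show that a large sample alone is unlikely to suffice. The argument is a direct application of a theorem of Fortnow and Lund [9]: every language in P has a public-coin interactive proof whose verifier runs in polynomial time and $O(\log^2\ell)$ space on inputs of length $\ell$. A related use of proof systems for linear programming appears in [14].

The verifier's clocked configurations form an acyclic graph with $Q=2^{O(\log^2\ell)}$ nodes, computable from the input in polylogarithmic depth. We may assume that $Q$ is large. The accepting terminal has value $V_{\rm acc}=1$, and the rejecting terminal has value $0$. At every other node $i$, the value $V_i$ is the maximum or the average of the values of its two successors. Membership in the language is decided by whether $V_{\rm start}\ge2/3$ or $V_{\rm start}\le1/3$.

Define a cone in $\mathbb R^Q$ by at most $2Q$ inequalities $z^Tv\ge0$, each with $\|z\|\le2$. They require $v_i$ to be at least each successor at a maximum node, at least the average at an average node, and nonnegative at a terminal. Put

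$$\Theta(v)=\phi(v_{\rm acc})+\sum_i\big(\phi(v_i)+\phi(-v_i)\big).$$

The least element of the cone with $v_{\rm acc}=c$ is $cV$, and $\phi(v_i)+\phi(-v_i)$ increases with $|v_i|$. The minimizer of $\Theta$ on the cone is therefore $v^\circ=cV$, where

$$S(-c)=\sum_iV_i\tanh(cV_i/2).$$

This equation gives $1/(2Q)\le c\le1$.

Let $R=Q^7$, and let $v^*$ minimize

$$\Theta_R(v)=\Theta(v)+\frac1R\sum_z\phi(R^2z^Tv).$$

Comparison with $v^\circ$ gives $\Theta(v^*)\le\Theta(v^\circ)+2Q/R$. Comparison with zero gives $\Theta_R(v^*)\le4Q$. As $\phi(r)\ge-r$, every constraint satisfies $z^Tv^*\ge-4Q/R$.

Add to $v_i^*$ the amount $4Q/R$ times the number of nodes on the longest path from $i$. The resulting point $v'$ lies in the cone, and $\|v'-v^*\|_\infty\le4Q^2/R$. Since $\Theta$ is $2Q$-Lipschitz in this norm,

$$\Theta(v')\le\Theta(v^\circ)+10Q^{-4}.$$

The function $\Theta$ is convex everywhere and $\frac15$-strongly convex on $[-2,2]^Q$. Hence $\|v'-v^\circ\|\le10Q^{-2}$, and

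$$v^*_{\rm start}/v^*_{\rm acc}=V_{\rm start}+O(1/Q).\tag{13}$$

In the variable $\beta=2R^2v$, the function $R\Theta_R$ is the total logistic loss of a list of at most $5QR$ examples. The list contains each $(z/2,+1)$ once, each $(e_i/(2R^2),\pm1)$ exactly $R$ times, and $R$ further copies of $(e_{\rm acc}/(2R^2),+1)$. The uniform distribution on this list has population minimizer $\beta^*=2R^2v^*$. It satisfies conditions 2) and 3) with $K=100QR^4$.

This distribution can be sampled to negligible error in polylogarithmic depth. Moreover, (E4) and (11) remain valid for it, because the population gradient vanishes at $\beta^*$. Approximating the MLE of $K^{C\log K}$ samples within $1/2$ thus decides the language by (13). Taking a majority of $O(\ell)$ repetitions and fixing the random bits makes the circuit deterministic.

**Proposition 1:** Suppose that Theorem 3, for $k=\lfloor\log K\rfloor$, remains true when condition 1) is replaced by the requirement that $\beta^*$ minimize $\mathbb E\phi(yx^T\beta)$. Then every language in P has non-uniform circuits of quasi-polynomial size and polylogarithmic depth.

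## V. CONCLUSIONS

For well-specified logistic regression with bounded features, additional samples can replace sequential computation. When $K$ bounds the parameter norm and the inverse Fisher information, polynomial resources reduce the depth of computing the MLE to any fixed positive power of $K$, up to logarithms. Quasi-polynomial resources reduce it to a polylogarithm. The latter bound for misspecified models would parallelize all of P with circuits of quasi-polynomial size.

We have not shown that the trade-off between $K^{O(k)}$ samples and depth $K^{O(1/k)}$ is optimal. In particular, it remains open whether polylogarithmic depth is possible with polynomially many samples and gates. It would also be useful to find a version with small constants that suits packed approximate HE.
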